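# A note on the bias and variance of circular conditional density estimators with unimodal kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Marzio, Fensore, Panzera and Taylor derived the asymptotic bias and variance of local constant and local linear estimators of a circular conditional density from a theorem on local polynomial regression. We give a direct, elementary proof which treats both estimators at once. It uses one algebraic identity, one Taylor expansion of the target, and the near symmetry of the design about the conditioning point. Their formulas, smoothness assumptions and conditions on the smoothing parameters are unchanged. We add three provisos: the kernels are symmetric unimodal densities, the conditional density is bounded, and moments are taken given an explicit design event whose probability tends to one. Examples show that none of the three can simply be dropped.

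**Keywords:** Circular data; conditional densities; local polynomials; symmetrization; unimodal kernels.

**AMS Subject Classification:** 62G07; 62G20

## 1. Introduction

Directions, such as those of winds or migrating animals, are recorded as angles modulo $2\pi$. When a direction depends on a covariate, its conditional law may be skewed or have several modes. The conditional density then describes it better than a mean direction does.

Fan, Yao and Tong [2] estimated conditional densities on the line by regressing a kernel transform of the response on the covariate. Di Marzio, Fensore, Panzera and Taylor [1] carried this to the circle, and their local constant estimator was later used for modal regression in [3]. The main result of [1], Theorem 3.1, gives the bias and variance of the local constant and local linear estimators.

The proof in [1], the only one we know, quotes the regression result [4, Theorem 4]. It then substitutes approximations for a regression function and a variance function, both of which change with $n$. Most of the work lies in the quoted result. Theorems of that kind are usually proved as in [5], by expanding the entries of the normal equations, the inverse matrix, and the matrix product giving the variance.

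This note avoids the passage through regression theory. The error of either estimator is a sum of independent terms plus a correction. The mean of the sum gives the whole bias formula. The correction needs only rough bounds, which follow because an observation close to the conditioning point is almost equally likely to lie on either side of it. No inverse matrix is expanded, no derivative of the regression function is taken, and no result on smoothing is quoted.

Read without any conventions, the statement in [1] is false (Section 4). We prove it for symmetric unimodal kernels and a bounded conditional density, with moments taken given an event of probability tending to one. All the kernels named in [1] have this shape. Signed or multimodal kernels are not covered.

The ingredients are classical. The scalar form of the local linear weights and the subtraction of a tangent line appear in Fan [6]. Conditioning on distances is familiar from nearest neighbour methods [7]. We also use a Korovkin-type localization argument, Khinchin's representation of unimodal laws [8], and Lindeberg's device of changing one summand at a time.

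Section 2 recalls the estimators, Section 3 states the results, and Section 4 gives the counterexamples. The Appendix contains complete proofs.

## 2. Local constant and local linear estimators

Let $(\Phi_1,\Theta_1),\dots,(\Phi_n,\Theta_n)$ be independent copies of a pair of random angles $(\Phi,\Theta)$ with a joint density, and fix $(\theta,\phi)$. Throughout, the kernels $K_\kappa$ and $Q_\lambda$ are *symmetric unimodal densities*: even probability densities on the circle which do not increase on $[0,\pi]$. Their parameters depend on $n$. For a kernel $W$, put

$$\eta_j(W):=\int_{-\pi}^{\pi}W(\alpha)\sin^j\alpha\,\mathrm d\alpha,\qquad \nu(W):=\int_{-\pi}^{\pi}W^2(\alpha)\,\mathrm d\alpha .$$

Let $\alpha_i:=\Phi_i-\phi$, reduced to $[-\pi,\pi)$, and $Y_i:=K_\kappa(\Theta_i-\theta)$. For $p\in\{0,1\}$, the estimator $\hat f_p$ of $f_{\Theta|\Phi}(\theta\mid\phi)$ is the intercept $\beta_0$ obtained by minimizing

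$$\sum_{i=1}^n\Big\{Y_i-\sum_{j=0}^p\beta_j\sin^j\alpha_i\Big\}^2Q_\lambda(\alpha_i).$$

These are estimators (1) and (4) of [1]. Rescaling the weights or the regressor leaves them unchanged. So, assuming $f_\Phi(\phi)>0$, we set

$$h:=\eta_2(Q_\lambda)^{1/2},\quad q_i:=\frac{Q_\lambda(\alpha_i)}{nf_\Phi(\phi)},\quad t_i:=\frac{\sin\alpha_i}{h},\quad \langle x\rangle:=\sum_{i=1}^nq_ix_i,\quad S_j:=\langle t^j\rangle .$$

For a function $u$ of $\alpha$, $\langle u\rangle$ means $\sum_iq_iu(\alpha_i)$. Solving the least squares problem gives

$$\hat f_p=a\langle Y\rangle-b\langle tY\rangle,\qquad (a,b):=\begin{cases}(1/S_0,\;0)&\text{if }p=0,\\[2pt] (S_2,\;S_1)/(S_0S_2-S_1^2)&\text{if }p=1.\end{cases}\tag{1}$$

The denominators can vanish, so we take moments given the event

$$A_n:=\big\{S_0\ge0.95,\ \ S_2\ge0.95,\ \ \langle|t|\rangle\le0.9,\ \ \langle1+\alpha^2/h^2\rangle\le3\big\}.$$

This event depends only on the distances $|\alpha_i|$, and on it $S_0S_2-S_1^2>0.09$.

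## 3. Asymptotics

### 3.1. *Circular conditioning*

Write $f:=f_{\Theta|\Phi}(\theta\mid\phi)$. Let $f^{(i,j)}$ be the derivative of $f_{\Theta|\Phi}$ at this point, of order $i$ in $\phi$ and $j$ in $\theta$. Assumptions i)–iii) and formulas (2)–(4) below are those of [1, Theorem 3.1].

**THEOREM 3.1** *Let $K_\kappa$ and $Q_\lambda$ be symmetric unimodal densities, and let $f_{\Theta|\Phi}$ be bounded. Suppose that*

*i) $f_\Phi(\phi)>0$, and $f_\Phi$ and $f_{\Theta|\Phi}$ are of class $C^2$ near $\phi$ and $(\theta,\phi)$, respectively;*

*ii) as $n\to\infty$, $\eta_2(K_\kappa)\to0$, $\eta_j(K_\kappa)=o(\eta_2(K_\kappa))$ for $j>2$, and $\nu(K_\kappa)/n\to0$;*

*iii) the same three conditions hold for $Q_\lambda$.*

*Then $\mathrm P(A_n)\to1$, and*

$$\mathrm E[\hat f_0\mid A_n]-f=\frac{\eta_2(K_\kappa)}2f^{(0,2)}+\frac{\eta_2(Q_\lambda)}2\Big\{f^{(2,0)}+\frac{2f_\Phi'(\phi)f^{(1,0)}}{f_\Phi(\phi)}\Big\}+o(\eta_2(K_\kappa))+o(\eta_2(Q_\lambda)),\tag{2}$$

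$$\mathrm E[\hat f_1\mid A_n]-f=\frac{\eta_2(K_\kappa)}2f^{(0,2)}+\frac{\eta_2(Q_\lambda)}2f^{(2,0)}+o(\eta_2(K_\kappa))+o(\eta_2(Q_\lambda)).\tag{3}$$

*For $p\in\{0,1\}$,*

$$\mathrm{Var}[\hat f_p\mid A_n]=\frac{\nu(Q_\lambda)f}{nf_\Phi(\phi)}\{\nu(K_\kappa)-f\}+O\Big(\frac{\nu(Q_\lambda)}n\Big)+O\Big(\frac{\nu(Q_\lambda)\nu(K_\kappa)}n\Big).\tag{4}$$

*If also $\sup Q_\lambda=O(\nu(Q_\lambda))$, the last $O$ in (4) can be replaced by $o$.*

*Proof.* See Appendix. ∎

The last remainder in (4) is as large as the leading term, so (4) alone is only an upper bound. The final assertion, which is not stated in [1], identifies the constant. Its extra condition holds for von Mises and wrapped normal kernels.

In regression it is customary to condition on the whole design. The same proof covers that reading, with one further bias term which cannot be removed in general (Section 4.3).

**COROLLARY 3.2** *Under the assumptions of Theorem 3.1, condition on $\Phi_1,\dots,\Phi_n$ instead of $A_n$, and read $o$ and $O$ in probability. Then the variance assertions still hold, and (2) and (3) hold with the additional remainder*

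$$O_P\big(\{\eta_2(Q_\lambda)\nu(Q_\lambda)/n\}^{1/2}\big).$$

*This remainder can be omitted from both formulas if $n\eta_2(Q_\lambda)/\nu(Q_\lambda)\to\infty$. It can be omitted from (3) if $\eta_4(Q_\lambda)=O(\eta_2^2(Q_\lambda))$.*

*Proof.* See Appendix. ∎

For a von Mises $Q_\lambda$, the additional remainder is therefore never needed in (3). It is not needed in (2) when $\lambda=o(n^{2/3})$, which includes the optimal order $n^{1/3}$ found in [1].

### 3.2. *Linear conditioning*

For a real covariate $X$ and a point $x$, put $\alpha_i:=X_i-x$ and replace $\sin\alpha_i$ by $\alpha_i$ in Section 2. Take $Q_\lambda:=\lambda^{-1}Q(\cdot/\lambda)$ and $\mu_2(Q):=\int v^2Q(v)\,\mathrm dv$. Read $\eta_2(Q_\lambda)$ as $\lambda^2\mu_2(Q)$ and $\nu(Q_\lambda)$ as $\nu(Q)/\lambda$, where $\nu(Q):=\int Q^2$. The counterpart of [1, Theorem 3.3] is the following.

**THEOREM 3.3** *Let $Q$ be a symmetric unimodal density on $\mathbb R$ with $\mu_2(Q)$ and $\nu(Q)$ finite. Let $K_\kappa$ be a symmetric unimodal density, and let $f_{\Theta|X}$ be bounded. Assume i) and ii) with $(X,x)$ for $(\Phi,\phi)$, together with $\lambda\to0$ and $n\lambda\to\infty$. Then $\mathrm P(A_n)\to1$ and (2)–(4) hold with these substitutions. If $Q$ is bounded, the last $O$ in (4) can be replaced by $o$.*

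*Proof.* See Appendix. ∎

## 4. Examples

In each example $\Phi$ is uniform, $\theta=\phi=0$, and i)–iii) hold.

### 4.1. *Kernel shape*

Sine moments cannot distinguish $0$ from $\pi$. Let $\kappa=\lambda=n$ and let $Q_\lambda$ be von Mises. Let $K_\kappa$ mix the von Mises densities centred at $0$ and $\pi$, with weights $1-n^{-1/2}$ and $n^{-1/2}$. This even density concentrates at $0$ and has the same $\eta_j$ as the von Mises kernel.

Let $\Theta$ be independent of $\Phi$, with density $(1+\cos\beta)/(2\pi)$. For any design at which they are defined, both estimators have bias

$$-\frac1{2\pi}\int K_\kappa(\beta)(1-\cos\beta)\,\mathrm d\beta\sim-\frac{1}{\pi\sqrt n},$$

whereas (2) and (3) would give $O(1/n)$.

### 4.2. *Boundedness*

Let $f_{\Theta|\Phi}(\beta\mid\alpha)$ be uniform for $|\alpha|\le1$ and proportional to $|\beta|^{-1/2}$ otherwise. Use von Mises kernels with $\kappa=n$ and $\lambda=(\log n)/16$. Each $Y_i$ has weight at least $e^{-2\lambda}/n=n^{-9/8}$ in $\hat f_0$. With probability tending to one, over half of the observations have $|\alpha_i|>1$, and for these $\mathrm E[Y_i\mid\alpha_i]$ is of order $n^{1/4}$. So the mean of $\hat f_0$ diverges.

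### 4.3. *Conditioning*

If the support of $Q_\lambda$ is a short arc, both estimators equal $0/0$ with positive probability, and their unconditional moments are undefined. See [9] for the related fact that local linear regression can have infinite unconditional variance.

Conditioning on the whole design does not give (2) either. Take von Mises kernels with $\kappa=\lambda=n$, and a smooth conditional density with $f^{(1,0)}\ne0$. By (9) below, the conditional bias of $\hat f_0$ is $f^{(1,0)}\langle\sin\alpha\rangle/S_0+O_P(1/n)$. The sum $\langle\sin\alpha\rangle$ has independent centred terms of size $O(1/n)$, and its variance is of order $n^{-3/2}$. By the central limit theorem, the conditional bias has order $n^{-3/4}$ rather than $1/n$.

## Appendix

We drop the subscripts of $K_\kappa$, $Q_\lambda$ and $A_n$, take $n$ large, and write $C$ for constants not depending on $n$.

**LEMMA** *Let $W$ be $K$ or $Q$ as in Theorem 3.1, and put $s:=\eta_2(W)^{1/2}$. If $u$ is a fixed integrable function with $u(\alpha)=u_0+u_1\alpha+u_2\alpha^2+o(\alpha^2)$ at $0$, then*

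$$\int Wu=u_0+u_2s^2+o(s^2).\tag{5}$$

*Moreover,*

$$W(\alpha)\le Cs^2/|\alpha|^3,\qquad 1/s\le C\nu(W),\qquad \int W(\alpha)|\alpha|\,\mathrm d\alpha\le0.87s.\tag{6}$$

*Proof.* Put $r:=u-u_0-u_1\sin-u_2\sin^2$. Given $\varepsilon>0$, choose $\delta>0$ with $|r|\le\varepsilon\sin^2$ on $[-\delta,\delta]$. Outside this interval,

$$W\le W(\delta)\le\eta_4(W)\Big/\int_{-\delta}^{\delta}\sin^4=o(s^2).$$

Hence $\int W|r|\le\varepsilon s^2+o(s^2)$, which proves (5). In particular $\int W\alpha^2\sim s^2$.

By monotonicity, this second moment is at least $\frac23|\alpha|^3W(\alpha)$ for every $\alpha$, which gives the first bound in (6). The mass of $W$ on $[-2s,2s]$ is at least $1/2$ by Chebyshev's inequality, and at most $\{4s\nu(W)\}^{1/2}$ by Cauchy–Schwarz. This gives the second.

Finally, slicing its graph horizontally shows that $W$ is a mixture of centred uniform densities. For each of these, the first absolute moment is $\sqrt3/2<0.87$ times the square root of the second moment. Jensen's inequality gives the third bound. ∎

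**Proof of Theorem 3.1.** Put

$$g(\alpha):=f_\Phi(\phi+\alpha),\qquad k:=\eta_2(K),\qquad \gamma:=\nu(Q)/n\to0,\qquad \rho(\alpha):=1+\alpha^2/h^2,$$

and set $a=b=0$ outside $A$. On $A$ we have $aS_0-bS_1=1$, and also $aS_1-bS_2=0$ if $p=1$. Therefore (1) gives

$$1_A(\hat f_p-f)=a\langle Z\rangle-b\langle tZ\rangle,\qquad Z_i:=Y_i-f-pf^{(1,0)}\sin\alpha_i.\tag{7}$$

*Step 1: $a\to1$ and $b\to0$.* We have $Q\rho\le2Q$ for $|\alpha|\le h$, and $Q\rho\le C/|\alpha|$ elsewhere by (6). Since $g$ is integrable and bounded near $0$,

$$\mathrm E\sum_iq_i^2\rho^2(\alpha_i)\le C\,\frac{\nu(Q)+1/h}{n}\le C\gamma.\tag{8}$$

Thus $\mathrm{Var}\langle u\rangle=O(\gamma)$ whenever $|u|\le C\rho$. Since $\mathrm E\langle u\rangle=\int Qug/g(0)$, (5) shows that the means of $S_0,S_1,S_2,\langle\rho\rangle$ tend to $1,0,1,2$. By (5) and (6),

$$\mathrm E\langle|t|\rangle\le\frac1h\int Q|\alpha|+\frac1h\int Q|\alpha|\,\Big|\frac{g}{g(0)}-1\Big|\le0.87+O(h).$$

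Chebyshev's inequality now gives $\mathrm P(A)\to1$, and $a\to1$, $b\to0$ in probability. As $a$ and $b$ are uniformly bounded, they also converge in $L^2$.

*Step 2: the mean of $\langle Z\rangle$.* By Taylor's theorem and $\sin x=x+O(x^3)$,

$$\begin{aligned}f_{\Theta|\Phi}(\theta+\beta\mid\phi+\alpha)={}&f+f^{(1,0)}\sin\alpha+f^{(0,1)}\sin\beta+f^{(1,1)}\sin\alpha\sin\beta\\&+\tfrac12f^{(2,0)}\sin^2\alpha+\tfrac12f^{(0,2)}\sin^2\beta+R(\alpha,\beta),\end{aligned}$$

where $R$ is bounded and $o(\alpha^2+\beta^2)$. The function $e(x):=\sup_{|\alpha|,|\beta|\le|x|}|R(\alpha,\beta)|$ is bounded and $o(x^2)$, and $|R|\le e(\alpha)+e(\beta)$. Integrating against $K(\beta)$ and using (5), we get

$$z(\alpha):=\mathrm E[Z_i\mid\alpha_i=\alpha]=\tfrac k2f^{(0,2)}+(1-p)f^{(1,0)}\sin\alpha+\tfrac12f^{(2,0)}\sin^2\alpha+O(e(\alpha))+o(k),\tag{9}$$

uniformly in $\alpha$. Integrating against $Qg/g(0)$ and using (5) again,

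$$\mathrm E\langle z\rangle=\frac k2f^{(0,2)}+\frac{h^2}2\Big\{f^{(2,0)}+2(1-p)\frac{g'(0)}{g(0)}f^{(1,0)}\Big\}+o(k+h^2).\tag{10}$$

This is the right side of (2) or (3).

*Step 3: the correction.* By (7), (10) and $\mathrm P(A)\to1$, the bias formulas follow once $\mathrm E[(a-1)\langle z\rangle]$ and $\mathrm E[b\langle tz\rangle]$ are shown to be $o(k+h^2)$.

Given the distances $D:=(|\alpha_1|,\dots,|\alpha_n|)$, the signs of the $\alpha_i$ are independent, and

$$\big|\mathrm E[\sin\alpha_i\mid D]\big|=|\sin\alpha_i|\,\frac{|g(\alpha_i)-g(-\alpha_i)|}{g(\alpha_i)+g(-\alpha_i)}\le C\alpha_i^2.\tag{11}$$

The inequality follows from i) near $0$ and is trivial elsewhere.

If $p=1$, (9) gives $|z|\le C(k+\alpha^2)\le C(k+h^2)\rho$. If $p=0$, then $a$ is a function of $D$. We may then replace $z(\alpha_i)$ by $\mathrm E[z(\alpha_i)\mid D]$, which obeys the same bound by (11). In both cases, Cauchy–Schwarz and Step 1 give

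$$\big|\mathrm E[(a-1)\langle z\rangle]\big|\le C(k+h^2)\,\mathrm E\big[|a-1|\langle\rho\rangle\big]=o(k+h^2).$$

The term in $b$ occurs only for $p=1$. Condition on a value of $D$ for which $A$ holds, and on one $\alpha_j$. Then $b=G(\sum_i\xi_i)$, where the $\xi_i:=q_it_i$ are independent with fixed absolute values, and $G(x):=x/(S_0S_2-x^2)$ is odd and $C$-Lipschitz on $[-0.9,0.9]$.

The law of each $\xi_i$ is determined by its mean. As a function of these $n$ means, $\mathrm EG(\sum_i\xi_i)$ vanishes at the origin, by symmetry. It is affine in each mean, with slope an average of difference quotients of $G$. Its absolute value is therefore at most $C\sum_i|\mathrm E\xi_i|$. By (11), and since $\langle\alpha^2\rangle\le3h^2$ on $A$,

$$\big|\mathrm E[b\mid D,\alpha_j]\big|\le C\big(q_j|t_j|+\langle\alpha^2\rangle/h\big)\le C(q_j|t_j|+h).$$

The final bound also holds outside $A$, where $b=0$. Consequently, by (8) and (5),

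$$\begin{aligned}\big|\mathrm E[b\langle tz\rangle]\big|&\le C\,\mathrm E\sum_jq_j|t_j|(k+\alpha_j^2)(q_j|t_j|+h)\\&\le C\big\{(k+h^2)\gamma+kh\,\mathrm E\langle|t|\rangle+\mathrm E\langle|\alpha|^3\rangle\big\}=o(k+h^2).\end{aligned}$$

This proves (2) and (3).

*Step 4: the variance.* Let $m(\alpha)$ and $v(\alpha)$ be the mean and variance of $Y_i$ given $\alpha_i=\alpha$. Since $f_{\Theta|\Phi}$ is bounded, $0\le m\le C$ and $v\le C\nu(K)$. On $A$, the mean and variance of $\hat f_p$ given the design are

$$M:=a\langle m\rangle-b\langle tm\rangle,\qquad V:=\sum_iq_i^2(a-bt_i)^2v(\alpha_i).$$

Hence $\mathrm{Var}[\hat f_p\mid A]=\mathrm{Var}[M\mid A]+\mathrm E[V\mid A]$.

On $A$, the vector $T:=(S_0,S_1,S_2,\langle m\rangle,\langle tm\rangle)$ lies in a fixed box on which $M$ is a fixed Lipschitz function of $T$. Each coordinate of $T$ has variance $O(\gamma)$ by Step 1. With primes denoting an independent copy,

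$$\mathrm{Var}[M\mid A]=\tfrac12\mathrm E[(M-M')^2\mid A\cap A']\le C\,\mathrm E\|T-T'\|^2=O(\gamma).$$

By (8), $\mathrm E[V\mid A]=O(\gamma\nu(K))$. The leading term of (4) is also $O(\gamma\nu(K))$, since $\nu(K)\to\infty$ by (6). This proves (4), the last of the assertions made in [1].

*The constant in the variance.* Suppose $\sup Q=O(\nu(Q))$. Since $|\alpha|Q(\alpha)\le1/2$, (6) gives $q_i^2(1+t_i^2)\le C\gamma^2$. The sums

$$V_1:=\frac1\gamma\sum_iq_i^2(1+t_i^2),\qquad V_2:=\frac1{\gamma\nu(K)}\sum_iq_i^2v(\alpha_i)$$

thus have independent terms in $[0,C\gamma]$. Their means are bounded by (8), so their variances are $O(\gamma)$. Further,

$$\mathrm EV_2=\iint\frac{Q^2(\alpha)}{\nu(Q)}\frac{K^2(\beta)}{\nu(K)}\,\frac{f_{\Theta|\Phi}(\theta+\beta\mid\phi+\alpha)\,g(\alpha)}{g(0)^2}\,\mathrm d\alpha\,\mathrm d\beta+O\Big(\frac1{\nu(K)}\Big)\to\frac f{g(0)},$$

because, by (6), the probability densities $Q^2/\nu(Q)$ and $K^2/\nu(K)$ tend to zero uniformly and in $L^1$ outside any neighbourhood of $0$. Finally,

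$$\Big|\frac V{\gamma\nu(K)}-V_2\Big|\le C(|a-1|+|b|)V_1,$$

and the right side tends to zero in $L^1$ by Cauchy–Schwarz. Hence $V/\{\gamma\nu(K)\}\to f/g(0)$ in $L^1$, which gives the last assertion. ∎

**Proof of Corollary 3.2.** On $A$ the conditional variance is $V$, so the variance assertions follow from the results just proved and Markov's inequality.

The conditional bias on $A$ is $a\langle z\rangle-b\langle tz\rangle$. By (9), $|z|\le C\{k+h^2+(1-p)h\}\rho$. Step 1 and (10) therefore give

$$a\langle z\rangle=\mathrm E\langle z\rangle+o_P(k+h^2)+(1-p)\,O_P(h\sqrt\gamma).$$

For $p=1$, we have $b=O_P(h+\sqrt\gamma)$, because $\mathrm ES_1=O(h)$ by (5). Also

$$|\langle tz\rangle|\le Ck\langle|t|\rangle+C\langle|\alpha|^3\rangle/h=O_P(k)+o_P(h).$$

This gives the stated remainder $O_P(h\sqrt\gamma)$, which is $o_P(h^2)$ when $h^2/\gamma\to\infty$.

If $\eta_4(Q)=O(h^4)$, the proof of the Lemma gives $Q=O(h^4)$ outside any fixed neighbourhood of $0$. Hence $\mathrm E\langle\alpha^4\rangle=O(h^4)$, and $\mathrm E\langle|\alpha|^3\rangle=O(h^3)$ by Cauchy–Schwarz. Then $b\langle tz\rangle=o_P(k+h^2)$, so (3) needs no additional remainder. ∎

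**Proof of Theorem 3.3.** The proof of (6) applies to $Q_\lambda$ unchanged. For $|\alpha|\ge\delta$, monotonicity and $\mu_2(Q)<\infty$ give

$$|\alpha|^3Q_\lambda(\alpha)\le C\int_{|y|\ge\delta/2}y^2Q_\lambda(y)\,\mathrm dy=o(\lambda^2).$$

Splitting the integral at $\pm\delta$ as before, (5) therefore holds for $Q_\lambda$ with integrability of $u$ replaced by $|u(\alpha)|\le C\{1+\alpha^2+|\alpha|^3g(\alpha)\}$.

Now replace $\sin\alpha$ by $\alpha$ in the proof of Theorem 3.1, keeping $\sin\beta$. The function $e$ may be unbounded, but it is still $o(\alpha^2)$ at $0$ and at most $C\alpha^2$ everywhere, which is all that was used. Every function to which (5) was applied with $Q_\lambda$ satisfies the new growth bound, so each step carries over. ∎

## References

[1] Di Marzio M, Fensore S, Panzera A, Taylor CC. A note on nonparametric estimation of circular conditional densities. Journal of Statistical Computation and Simulation. 2016; 86:2573–2582.

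[2] Fan J, Yao Q, Tong H. Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. Biometrika. 1996; 83:189–206.

[3] Alonso-Pena M, Crujeiras RM. Nonparametric multimodal regression for circular data. arXiv:2012.09915; 2020.

[4] Di Marzio M, Panzera A, Taylor CC. Local polynomial regression for circular predictors. Statistics & Probability Letters. 2009; 79:2066–2075.

[5] Ruppert D, Wand MP. Multivariate locally weighted least squares regression. Annals of Statistics. 1994; 22:1346–1370.

[6] Fan J. Local linear regression smoothers and their minimax efficiencies. Annals of Statistics. 1993; 21:196–216.

[7] Biau G, Devroye L. Lectures on the nearest neighbor method. Cham: Springer; 2015.

[8] Feller W. An introduction to probability theory and its applications. Vol. II, 2nd ed. New York: Wiley; 1971.

[9] Seifert B, Gasser T. Finite-sample variance of local polynomials: analysis and solutions. Journal of the American Statistical Association. 1996; 91:267–275.
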